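# How close to one? Exact convergence conditions for Adam without Lipschitz smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when Adam with hyperparameters tending to one drives the gradient of a nonconvex loss to zero. Let the learning rate, $1-\beta_{1k}$, and the batch size have orders $k^{-a}$, $k^{-b}$, and $k^{q}$, where $0<a\le 1$, $0\le b<1$, and $q\ge0$. Let $1-\beta_{2k}=O(1/k)$, and let the stochastic gradients be bounded. The gradient converges to zero almost surely for every lower bounded loss with a $\nu$-Hölder gradient if and only if
$$b\le a,\qquad a>\frac{1-\nu}{1+\nu},\qquad a+\max\Big\{b+q,\ \frac{2\nu(a+q)}{1+\nu}\Big\}>1 .$$
Hence, for every $\nu\in(0,1)$, there are learning rates for which every constant $\beta_1$ fails while a suitable $\beta_{1k}\to1$ succeeds. This never happens under Lipschitz smoothness. Momentum can also be too close to one: if $b>a$, Adam fails on a $C^\infty$ quasiconvex function of one variable, without noise. All of the counterexamples have bounded iterates and bounded dimension.

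## 1 Introduction

### 1.1 Background

Adam [1] is normally run with hyperparameters $\beta_1$ and $\beta_2$ close to one. With fixed hyperparameters it need not converge [2], so it is natural to let them tend to one. Table 1 lists earlier asymptotic results in terms of a learning rate $\alpha_k\asymp k^{-a}$ and a momentum parameter with $1-\beta_{1k}\asymp k^{-b}$.

**Table 1.** Earlier results for a constant batch size.

| Method | Loss | Exponents | Conclusion |
|---|---|---|---|
| SGD [3] | Lipschitz gradient | $a>1/2$ | $\nabla f(\theta_k)\to0$ |
| SGD [4] | locally $\nu$-Hölder gradient | $a>1/(1+\nu)$ | the same, on bounded runs |
| Momentum [5] | Lipschitz gradient | $b>1/2$, $2a-b>1$ | the same, along a subsequence |
| Adam [6] | locally Lipschitz gradient, Sard-type condition | $b=a>1/2$ | the same, on bounded runs |
| Adam [7] | $C^1$ | $b<a$ | a nonvanishing upper bound |

Slower decay of the learning rate is allowed when Sard's theorem applies [8, 9]. For fixed momentum, Jin et al. [9] also give a step-size condition that is sharp over oracles with prescribed moments. In nonsmooth optimization, momentum close to one and randomly scaled steps give finite-time guarantees for a relaxed notion of stationarity [10, 11, 12]. Those guarantees do not concern the gradient at the last iterate.

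### 1.2 Motivation

Iiduka [7] asked whether hyperparameters close to one can be shown to help once Lipschitz smoothness is dropped. He obtained upper bounds that decrease as $\beta_1\to1$, and he proposed a schedule subject to a condition that reads $b<a$ in our notation. His bounds for that schedule do not tend to zero. Three questions therefore remain:

- Does the schedule converge?
- Is the condition on $b$ needed?
- Can $\beta_{1k}\to1$ achieve something that no constant $\beta_1$ achieves?

#### 1.2.1 Performance measure

One of the measures in [7] is $\nabla f(\theta_k)^\top(\theta_k-\theta)$, with $\theta$ arbitrary. For a bounded sequence, its upper limit is nonpositive for all $\theta$ exactly when
$$\nabla f(\theta_k)\to0. \tag{1.1}$$
Indeed, if $\bar\theta$ is a nonstationary accumulation point, take $\theta=\bar\theta-\nabla f(\bar\theta)$. We therefore study (1.1).

### 1.3 Our results and contribution

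Theorem 3.1 gives necessary and sufficient conditions for (1.1), including all boundary cases. Table 2 shows some consequences. To our knowledge, no exact characterization of this kind was known for momentum tending to one.

**Table 2.** Consequences of Theorem 3.1 for a constant batch size.

| Gradient | Momentum | Convergence is guaranteed exactly when |
|---|---|---|
| Lipschitz | any $b$ | $a>1/2$ and $b\le a$ |
| $\nu$-Hölder, $0<\nu<1$ | constant $\beta_1$ | $a>\frac{1+\nu}{1+3\nu}$ |
| $\nu$-Hölder, $0<\nu<1$ | best choice of $b$ | $a>\max\{\frac12,\frac{1-\nu}{1+\nu}\}$ |
| continuous | any $b$ | never |

Several ingredients come from earlier work.

- The energy function and auxiliary sequence in the convergence proof are standard for heavy-ball methods; see, e.g., [6, 13].
- Two counterexamples start from Whitney's function that is nonconstant on a critical arc [14]. Ríos-Zertuche [15] combined a Whitney-type curve with bumps at the iterates to obtain nonconvergent subgradient sequences for Lipschitz functions. Theorem 3.4 adapts that idea to Hölder gradients and prescribed schedules.
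- Theorem 3.5 is modeled on the Brownian ratchets of statistical physics [16].
- The range $b>a$ corresponds to the asymptotically vanishing damping studied in [17].

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Mathematical preliminaries

### 2.1 Nonconvex optimization

For $\nu\in[0,1]$, let $\mathcal P_\nu$ be the class of problems, in any finite dimension and with any initial point, that satisfy the following.

- **(S1)** $f\colon\mathbb R^d\to\mathbb R$ is continuously differentiable and bounded below. If $\nu>0$, then $\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|^\nu$ for some $L$ and all $\theta,\theta'$.
- **(S2)** An oracle returns $\mathsf G(\theta,X)$ with $\mathbb E_X[\mathsf G(\theta,X)]=\nabla f(\theta)$ and $\|\mathsf G(\theta,X)\|\le G$ for some $G$.
- **(S3)** Step $k$ uses $n_k$ fresh independent samples $X_{k,1},\dots,X_{k,n_k}$.

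### 2.2 Adam

**Algorithm 1 (Adam).** Fix $\theta_1$ and $\varepsilon>0$, and set $m_0=v_0=0$. For $k=1,2,\dots$:

1. $g_k=n_k^{-1}\sum_{i=1}^{n_k}\mathsf G(\theta_k,X_{k,i})$;
2. $m_k=\beta_{1k}m_{k-1}+(1-\beta_{1k})g_k$;
3. $v_k=\beta_{2k}v_{k-1}+(1-\beta_{2k})\,g_k\odot g_k$;
4. $\theta_{k+1}=\theta_k-\alpha_kP_km_k$, where $P_k=\mathsf{diag}\big((v_{k,i}+\varepsilon)^{-1/2}\big)$.

The scalar bias corrections are included in $\alpha_k$. The stabilizer $\varepsilon$ is placed as in [18]; it replaces the positive lower bound on $v_k$ that is needed in [7].

Put $\gamma_k=1-\beta_{1k}\in(0,1]$, and let $\beta_{2k}\in[0,1]$. Throughout, the schedule is deterministic and satisfies
$$
\begin{gathered}
\alpha_k\asymp k^{-a},\quad \gamma_k\asymp k^{-b},\quad n_k\asymp k^{q}\qquad(0<a\le1,\ 0\le b<1,\ q\ge0),\\
\alpha_{k+1}/\alpha_k=1+O(1/k),\quad \gamma_{k+1}/\gamma_k=1+O(1/k),\quad 1-\beta_{2k}=O(1/k).
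\end{gathered}\tag{2.1}
$$
Here $\asymp$ means that the ratio lies between two positive constants. A constant $\beta_1$ corresponds to $b=0$, and $\beta_{2k}=1$ gives the stochastic heavy-ball method.

The schedule of [7, Theorem 3.2] has nominal learning rate $k^{-a_0}$, $\beta_{1k}=1-k^{-b_1}$, and $\beta_{2k}=(1-k^{-b_2})^{1/(k+1)}$. After bias correction it satisfies (2.1) with $a=a_0+b_2/2$, $b=b_1$, and $q=0$, whenever these exponents are in the stated ranges. Its condition $a_0-b_1+b_2/2>0$ is $b<a$.

## 3 Analysis of Adam for Nonconvex Optimization

### 3.1 Exact conditions for convergence

**Theorem 3.1.** *Fix $\nu\in[0,1]$ and a schedule satisfying (2.1). Algorithm 1 satisfies $\nabla f(\theta_k)\to0$ almost surely for every problem in $\mathcal P_\nu$ if and only if*
$$
\text{(C1)}\ \ b\le a,\qquad
\text{(C2)}\ \ a>\frac{1-\nu}{1+\nu},\qquad
\text{(C3)}\ \ a+\max\Big\{b+q,\frac{2\nu(a+q)}{1+\nu}\Big\}>1 .
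$$
*The conditions remain necessary for problems whose iterates stay in a deterministic bounded set and whose dimension is at most an absolute constant.*

Theorem 3.1 is the combination of Theorems 3.2–3.5 below. It has the following immediate consequence.

**Corollary 3.1.** *Let $q=0$ and $0<\nu<1$, and let $a$ lie in the nonempty interval*
$$\max\Big\{\frac12,\frac{1-\nu}{1+\nu}\Big\}<a\le\frac{1+\nu}{1+3\nu}.$$
*Then convergence is guaranteed on $\mathcal P_\nu$ if and only if $1-a<b\le a$.*

For example, if $\nu=1/3$ and $\alpha_k=k^{-0.6}$, then $\beta_{1k}=1-k^{-b}$ works exactly for $0.4<b\le0.6$. For $\nu=1$, in contrast, the conditions reduce to $b\le a$ and $2a+q>1$, so raising $b$ never helps. For this criterion, the advantage of $\beta_{1k}\to1$ appears only after Lipschitz smoothness is dropped.

### 3.2 Sufficiency

**Theorem 3.2.** *Under (C1)–(C3), $\nabla f(\theta_k)\to0$ almost surely for every problem in $\mathcal P_\nu$.*

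Neither bounded iterates nor a Sard-type condition is assumed. If the iterates are uniformly bounded, as in [7], dominated convergence also gives $\mathbb E[\nabla f(\theta_k)^\top(\theta_k-\theta)]\to0$ for all $\theta$.

### 3.3 Necessity

Below, $d_0$ is an absolute constant.

#### 3.3.1 Momentum too close to one

**Theorem 3.3.** *If $b>a$, there are an initial point and a coercive quasiconvex $f\in C^\infty(\mathbb R)$, with $f'$ and $f''$ bounded, for which Adam with exact gradients has bounded iterates and $f'(\theta_k)\not\to0$.*

The iterates pause for longer and longer on nearly flat ledges. Between pauses they swing through a deep well, losing less energy each time.

#### 3.3.2 Learning rate decaying too slowly

**Theorem 3.4.** *If (C1) holds and (C2) fails, there is a problem in $\mathcal P_\nu$ in dimension $d_0+1$, with exact gradients, for which the iterates are bounded and $\nabla f(\theta_k)\not\to0$.*

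Condition (C2) always fails for $\nu=0$. Thus continuous differentiability, bounded gradients, and bounded iterates, which are the assumptions of [7], do not imply (1.1) for any schedule in (2.1).

#### 3.3.3 Momentum not close enough to one

**Theorem 3.5.** *If (C1) and (C2) hold and (C3) fails, there is a problem in $\mathcal P_\nu$ in dimension $d_0+2$ for which the iterates are uniformly bounded and $\nabla f(\theta_k)\not\to0$ with probability at least $1/2$. It has two equally likely sample losses $f(\theta)\pm y$, where $y$ is the last coordinate of $\theta$.*

The noise in $y$ opens and closes one-way gates, which carry the other coordinates uphill.

## 4 Conclusion and Future Work

For Hölder gradients, letting $\beta_{1k}$ tend to one at a suitable speed strictly enlarges the set of convergent learning rates. The restriction on that speed introduced in [7] is necessary, except that equality is also allowed.

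These are asymptotic worst-case statements. We have not treated $b\ge1$, irregular schedules, or $1-\beta_{2k}$ decaying more slowly than $1/k$. We also leave open the smallest dimensions in which Theorems 3.4 and 3.5 hold.

## Appendix A

Rescaling $f$ and its oracle, we take $\varepsilon=1$. The letters $c,C$ denote positive constants independent of $k$. Put
$$\tau_k=\sum_{j<k}\alpha_j,\qquad \lambda_k=\frac{\alpha_k(1-\gamma_k)}{\gamma_k},\qquad \xi_k=g_k-\nabla f(\theta_k),\qquad \|x\|_P^2=x^\top Px .$$
The $\xi_k$ are martingale differences with conditional second moments at most $G^2/n_k$.

For any sequence $(r_k)$, define its moving average by $\bar r_0=0$ and $\bar r_k=(1-\gamma_k)\bar r_{k-1}+\gamma_kr_k$. Then $m_k=\bar g_k$, and
$$\alpha_k(r_k-\bar r_k)=\lambda_k(\bar r_k-\bar r_{k-1}).\tag{A.1}$$

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\omega(r)=1-\psi(r-2)$.

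### A.1 Lemmas

**Lemma A.1.** *Suppose that $\|g_k\|\le G$ for all $k$.*

*(i) We have $cI\preceq P_k\preceq I$, $\|P_k-P_{k-1}\|\le C/k$, $\lambda_k\le Ck^{b-a}$, and $|\lambda_{k+1}-\lambda_k|\le Ck^{b-a-1}$.*

*(ii) The sequence $z_k=\theta_k-\lambda_kP_{k-1}m_{k-1}$ satisfies*
$$z_{k+1}=z_k-\alpha_k(P_{k-1}g_k+e_k),\qquad \|e_k\|\le Ck^{b-1}.$$

*(iii) If $\|r_k\|\le k^{-p}$ with $p\ge0$, then $\|\bar r_k\|\le Ck^{-p}$. Moreover, $\mathbb E\|\bar\xi_k\|^2\le Ck^{-b-q}$.*

*If $b\le a$, the following also hold, with constants independent of $G$.*

*(iv) $\sum_{j\ge k}\alpha_j\prod_{i=k+1}^j(1-\gamma_i)\le Ck^{b-a}$.*

*(v) If $\|r_j\|\le1$ for $j<k'$, then for every $\epsilon>0$ and $k\le k'$,*
$$\Big\|\sum_{k\le j<k'}\alpha_j(r_j-\bar r_j)\Big\|\le\epsilon(\tau_{k'}-\tau_k)+C_\epsilon k^{b-a}.$$

*(vi) Let $w_j$ be a coordinate of $\theta_j$ with $w_1=0$, and let $Y>0$. Suppose that, for $j\le k$, we have $|g_j^w|\le G'$, and $g_j^ww_j\ge0$ whenever $|w_j|\ge Y$. Then $|w_{k+1}|\le Y+CG'$.*

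*Proof.* (i) This follows from (2.1) and $0\le v_{k,i}\le G^2$.

(ii) By (A.1), $\alpha_ke_k=[(\alpha_k+\lambda_{k+1})P_k-(\alpha_k+\lambda_k)P_{k-1}]m_k$. Apply (i).

(iii) The indices $j\le k/2$ have total weight at most $\exp(-ck^{1-b})$ in $\bar r_k$, which gives the first claim. The second follows from it and
$$\mathbb E\|\bar\xi_k\|^2\le(1-\gamma_k)\mathbb E\|\bar\xi_{k-1}\|^2+C\gamma_kk^{-b-q}.$$

(iv) Use $\alpha_j\le Ck^{b-a}\gamma_{j+1}$ and telescope.

(v) By (A.1) and summation by parts, the norm is at most $Ck^{b-a}+C\sum_{k\le j<k'}\alpha_jj^{b-1}$. Only finitely many $j$ have $Cj^{b-1}>\epsilon$.

(vi) Let $j\le k$ be the last index with $w_j<Y$. For $j\le i\le k$ we have $m_i^w\ge-G'\prod_{j<l\le i}(1-\gamma_l)$. Hence $w_{k+1}\le Y+CG'$ by (iv) and $P_i\preceq I$. The lower bound is symmetric. ∎

**Lemma A.2.** *For a problem in $\mathcal P_\nu$ with $\nu>0$, let*
$$E_k=f(\theta_k)+\frac{\alpha_{k-1}}{2\gamma_{k-1}}\|m_{k-1}\|_{P_{k-1}}^2 .$$
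*There is $k_0$, depending only on $G$, $L$, $\nu$, and the schedule, such that for $k\ge k_0$,*
$$E_{k+1}\le E_k-c\alpha_k\|m_k\|^2+\alpha_k\xi_k^\top P_km_k+C\alpha_k^{(1+\nu)/(1-\nu)}.$$
*The last term is absent when $\nu=1$.*

*Proof.* Hölder continuity gives
$$f(\theta_{k+1})\le f(\theta_k)-\alpha_k(g_k-\xi_k)^\top P_km_k+L(\alpha_k\|m_k\|)^{1+\nu}.$$
By (A.1),
$$\alpha_kg_k^\top P_km_k\ge\alpha_k\|m_k\|^2_{P_k}+\tfrac12\lambda_k\big(\|m_k\|^2_{P_k}-\|m_{k-1}\|^2_{P_k}\big).$$
Since $b<1$, Lemma A.1(i) gives $\lambda_kP_k\preceq(\lambda_{k-1}+\alpha_{k-1})P_{k-1}$ for large $k$. As $\lambda_k+\alpha_k=\alpha_k/\gamma_k$, we obtain
$$E_{k+1}\le E_k-\tfrac12\alpha_k\|m_k\|_{P_k}^2+\alpha_k\xi_k^\top P_km_k+L(\alpha_k\|m_k\|)^{1+\nu}.$$
If $\nu<1$, apply Young's inequality to the last term. If $\nu=1$, absorb it using $\alpha_k\to0$. ∎

The next lemma uses two classical results.

- By Assouad's embedding theorem [19], there are an integer $d_0$ and a map $\varphi\colon[-1,1]\to\mathbb R^{d_0-1}$ with $\|\varphi(t)-\varphi(t')\|^2\asymp|t-t'|$.
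- By Whitney's extension theorem [20, Chapter VI], a function $h$ on a compact set with $|h(p)-h(p')|\le C\|p-p'\|^2$ has an extension whose gradient is Lipschitz and vanishes on that set.

**Lemma A.3.** *There are a function $H\colon\mathbb R^{d_0}\to\mathbb R$ with Lipschitz gradient, a bounded smooth unit-speed curve $\Gamma\colon[10,\infty)\to\mathbb R^{d_0}$, and $\delta\in(0,1)$ with the following properties. The map*
$$(s,u)\mapsto\Gamma(s)+u\qquad(s>10,\ u\perp\Gamma'(s),\ \|u\|<4\delta/s)$$
*is a diffeomorphism onto an open set $\mathcal T$. With $s$ and $u$ regarded as functions on $\mathcal T$:*

*(T1) $\nabla s\perp u$, $\nabla(\|u\|^2/2)=u$, $0.95\le\|\nabla s\|^2\le2$, $\|\nabla u\|\le C$, and $\|\nabla^2s\|\le Cs$.*

*(T2) $|H|\le2$ and $\|\nabla H\|\le C/s$ on $\mathcal T$.*

*(T3) There are intervals $[s_j^-,s_j^+]$ with $s_j^-\to\infty$ such that $H(\Gamma(s_j^\pm))\to\pm1$ and $H(\Gamma(s'))\ge H(\Gamma(s))-o(1)$ uniformly for $s_j^-\le s\le s'\le s_j^+$.*

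*Proof.* Extend the function $\varphi(t)\mapsto t$ by Whitney's theorem. Let $H$ be this extension, taken independent of the last coordinate.

For $j\ge j_0$, with $j_0$ large, we build a path in the lattice $2^{-j}\mathbb Z^{d_0-1}$. List the numbers $t\in4^{-j}\mathbb Z\cap[-1,1]$, in increasing order for even $j$ and decreasing order for odd $j$. Round the points $\varphi(t)$ to the lattice. If $j>j_0$, put the endpoint of path $j-1$ at the front of the list. Join consecutive points by shortest lattice paths, and erase loops.

The result is self-avoiding and has $O(4^j)$ edges. Each edge is within $C2^{-j}$ of some $\varphi(t)$, with $t$ monotone along the path. Within that distance, $\|\nabla H\|\le C2^{-j}$ and $|H-t|\le C4^{-j}$. Since $H$ changes by nearly $2$ along the path, its length is $\asymp2^j$.

Place path $j$ in the hyperplane $x_{d_0}=2^{-j}$, and join it to path $j+1$ by a vertical edge. Adjacent edges are collinear or orthogonal. An edge of level $j$ has distance at least $2^{-j-2}$ from every nonadjacent edge. Round each corner of level $j$, within distance $2^{-j-4}$, using a scaled copy of one fixed smooth arc. This defines $\Gamma$, and $s\asymp2^j$ on level $j$.

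After dilation by $2^j$, the part of the curve within distance $1/8$ of a point of level $j$ is contained in a translate of one of finitely many smooth embedded curves. The tubular neighborhood theorem therefore gives a uniform $\delta$. Also, $\|\Gamma''\|\le Cs$ and $\|\Gamma'''\|\le Cs^2$. For small $\delta$, (T1) follows from
$$\nabla s=\frac{\Gamma'(s)}{1-u^\top\Gamma''(s)} .$$
The estimates on $H$ give (T2), and the even levels give (T3). ∎

Define
$$\mathcal T_0=\{x\in\mathcal T:s\ge15,\ s\|u\|\le\delta\},\qquad B(x,w)=\frac{w^4}4-\frac{w^2}2-H(x)w .$$
By (T1), the ball of radius $c/s(x)$ about any $x\in\mathcal T_0$ lies in $\mathcal T$.

**Lemma A.4.** *Let $b\le a$ and $\zeta^*>0$. There is $\kappa\in(0,1)$ such that the following holds for all small $\eta>0$, with constants independent of $\eta$.*

*Run steps 2–4 of Algorithm 1 from $(x_1,w_1)=(\Gamma(20),0)$. Suppose that, whenever $x_k\in\mathcal T_0$ and $|w_k|\le3$, the input is*
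$$g_k^x=\eta\Big(u+\zeta_k\frac{\nabla s}{s}+\kappa\nabla_xB\Big),\qquad g_k^w=\eta\kappa\,\partial_wB,\tag{A.2}$$
*evaluated at $(x_k,w_k)$, where $\zeta_k\in[-4,\zeta^*]$. Call step $k$ open if $\zeta_k\le-0.9$, and suppose that it is open whenever $s(x_k)\le30$.*

*Then $x_k\in\mathcal T_0$ and $|w_k|\le3$ for all $k$. Moreover, $t_k=s(x_k)^2/(2\eta)$ has these properties:*

*(a) $|t_{k+1}-t_k|\le C\alpha_k$.*

*(b) For $k\le k'$,*
$$t_{k'}-t_k\ge\tfrac12(\tau_{k'}-\tau_k)-C\sum_{\substack{k\le j<k'\\ j\text{ not open}}}\alpha_j-Ck^{b-a}.$$

*(c) If all steps are open, then $t_{k+1}-t_k\ge c\alpha_k$.*

*(d) If $t_k\to\infty$ and $\sup_{k\le k'}(t_k-t_{k'})<\infty$, then $\partial_wB(x_k,w_k)\not\to0$.*

*Proof.* Assume inductively that $x_j\in\mathcal T_0$ and $|w_j|\le3$ for $j\le k$. Write $s_j=s(x_j)$. Then $\|g_j^x\|\le C_1\eta/s_j$, so the $x$-block of $P_j$ is $I+O(\eta^2)$.

We first show that $\|m_j^x\|\le2C_1\eta/s_j$ for $j\le k$. This holds for $j=1$. If it holds at $j-1$, then $\|x_j-x_{j-1}\|\le C\eta\alpha_{j-1}/s_{j-1}$. The segment between these points lies in $\mathcal T$. Since $\alpha_{j-1}\le C\gamma_j$, we get $s_j/s_{j-1}\le1+\gamma_j/2$ for small $\eta$. Thus
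$$s_j\|m_j^x\|\le2C_1\eta(1-\gamma_j)(1+\gamma_j/2)+C_1\eta\gamma_j\le2C_1\eta .$$

Let $\Phi$ be either $s^2/2$ or $Q=s^2\|u\|^2/2$. By (T1), $\|\nabla\Phi\|\le Cs$ and $\|\nabla^2\Phi\|\le Cs^2$. The numbers $r_j=\eta^{-1}\nabla\Phi(x_j)^\top g_j^x$ are bounded. Since
$$(\nabla\Phi(x_j)-\nabla\Phi(x_{j-1}))^\top m_{j-1}^x=O(\eta^2\gamma_j),$$
induction gives $\nabla\Phi(x_j)^\top m_j^x=\eta\bar r_j+O(\eta^2)$. Taylor's formula yields
$$\Phi(x_{j+1})-\Phi(x_j)=-\eta\alpha_j\big(\bar r_j+O(\eta)\big)\qquad(j\le k).\tag{A.3}$$

For $\Phi=Q$, we have
$$r_j=\big(s^2+\zeta_j\|\nabla s\|^2\big)\|u\|^2+O(\kappa)\ge Q(x_j)-C\kappa .$$
Also, $Q(x_1)=0$ and $|Q(x_j)-Q(x_{j-1})|\le C\eta\gamma_j$. Hence $\bar r_k\ge Q(x_k)-C(\kappa+\eta)$. For small $\kappa$ and $\eta$, (A.3) shows that $Q$ decreases if $Q(x_k)\ge\delta^2/4$, and otherwise increases by at most $C\eta$. Thus $Q(x_{k+1})\le\delta^2/2$.

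For $\Phi=s^2/2$, we have $r_j=\zeta_j\|\nabla s\|^2+O(\kappa)$, which is at most $-0.8$ on open steps. Now (A.3) and Lemma A.1(v) give (a) and (b) up to index $k+1$. If all steps are open, then $\bar r_j\le-0.8\gamma_1$, which gives (c).

Applying (a) and (b) after the last index $j\le k$ with $s_j\ge20$ gives $t_{k+1}\ge200/\eta-C$. Hence $s_{k+1}\ge15$. Lemma A.1(vi) gives $|w_{k+1}|\le2+C\eta\le3$. This closes the induction.

For (d), let $k_j^\pm$ be the first index with $s_k\ge s_j^\pm$. The increments and the backward movements of $s_k$ are bounded. Hence (T2) and (T3) give $H(x_{k_j^\pm})\to\pm1$ and
$$H(x_{k'})\ge H(x_k)-o(1)\qquad(k_j^-\le k\le k'\le k_j^+).\tag{A.4}$$
Suppose that $w_k^3-w_k-H(x_k)\to0$. For large $j$, we then have $w_{k_j^-}<-1$ and $w_{k_j^+}>1$. The increments of $w_k$ tend to zero. So, between these indices, $H(x_k)=3/8+o(1)$ when $w_k$ first passes $-1/2$, and $H(x_k)=-3/8+o(1)$ when it later passes $1/2$. This contradicts (A.4). ∎

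**Lemma A.5.** *Let $h_j$ be smooth functions on a Euclidean space such that every point lies in at most two of their supports. Suppose that $|h_j|+\|\nabla h_j\|\le M_j\to0$ and $\|\nabla^2h_j\|\le M_j'$. Then $\sum_jh_j$ is $C^1$. If $\nu>0$ and $\sup_jM_j^{1-\nu}(M'_j)^\nu<\infty$, its gradient is $\nu$-Hölder.*

*Proof.* The series and its gradient converge uniformly. The Hölder seminorm of $\nabla h_j$ is at most $2M_j^{1-\nu}(M_j')^\nu$, and at most four terms contribute at any pair of points. ∎

### A.2 Proof of Theorem 3.2

Condition (C2) implies $\nu>0$. Conditions (C1) and (C3) imply $2a+q>1$. Thus the martingales $\sum\alpha_k\xi_k$ and $\sum\alpha_kP_{k-1}\xi_k$ converge almost surely.

For $T>0$, let $I_k$ be the shortest interval of indices starting at $k$ with $\sum_{I_k}\alpha_j\ge T$.

**Case 1: $a+b+q>1$.** Replacing $P_k$ by the predictable matrix $P_{k-1}$ gives
$$\mathbb E[\xi_k^\top P_km_k]=\gamma_k\mathbb E\|\xi_k\|^2_{P_{k-1}}+O(1/k)\le C(k^{-b-q}+k^{-1}).$$
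Together with (C2), this shows that the expected error terms in Lemma A.2 are summable. Since $E_k\ge\inf f$, we get $\sum\alpha_k\|m_k\|^2<\infty$ almost surely.

By the Cauchy–Schwarz inequality, $\sum_{I_k}\alpha_j\|m_j\|\to0$. Hence $\max_{j\in I_k}\|\theta_j-\theta_k\|\to0$, and
$$\sum_{j\in I_k}\alpha_j(g_j-m_j)=T\nabla f(\theta_k)+o(1).$$
Lemma A.1(v) gives $\limsup_k\|\nabla f(\theta_k)\|\le G(\epsilon+C_\epsilon/T)$. Let $T\to\infty$ and then $\epsilon\to0$.

**Case 2: $a+b+q\le1$.** Put
$$\mu=\frac{2\nu(a+q)}{1+\nu},\qquad l=a+q-\mu\ge0,\qquad\rho=a-b-l=\mu-b-q .$$
By (C3), $\mu>1-a\ge b+q$. Hence $\rho>0$ and $b<a$.

Let $f_k(\theta)=\mathbb Ef(\theta+r_kZ)$, where $Z$ is standard Gaussian and $r_k=k^{-(a+q)/(1+\nu)}$. Then $f_k\ge\inf f$, and
$$\|\nabla f_k-\nabla f\|\le Cr_k^\nu=Ck^{-\mu/2},\qquad\|\nabla^2f_k\|\le Cr_k^{\nu-1}=Ck^l,\qquad|f_{k+1}-f_k|\le C(r_k-r_{k+1}).$$
With $z_k$ as in Lemma A.1(ii), it follows that
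$$\|\nabla f_k(z_k)-\nabla f(\theta_k)\|\le C\big(k^{-\mu/2}+k^{-\rho}\|m_{k-1}\|\big).$$

Write $d_k=\nabla f(\theta_k)$, and expand $f_k(z_{k+1})$ about $z_k$. The second-order term has conditional expectation at most
$$Ck^l\alpha_k^2\big(\|d_k\|^2+k^{-q}+k^{2b-2}\big).$$
Here $k^l\alpha_k\to0$ and $k^{l-q}\alpha_k\asymp k^{-\mu}$. Applying Young's inequality to the first-order term gives, for large $k$,
$$\mathbb Ef_k(z_{k+1})\le\mathbb Ef_k(z_k)-c\alpha_k\mathbb E\|d_k\|^2+C\alpha_k\big(k^{-\mu}+k^{2b-2}+k^{-2\rho}\mathbb E\|m_{k-1}\|^2\big).\tag{A.5}$$

The series $\sum\alpha_k(k^{-\mu}+k^{2b-2})$ converges, since $a+\mu>1$ and $2b<1+a$. Next, $m_k=\bar d_k+\bar\xi_k$, and $k^{-2\rho}\mathbb E\|\bar\xi_{k-1}\|^2\le Ck^{-\mu}$. Jensen's inequality and Lemma A.1(iv) give
$$\sum_{k\le K}\alpha_k\|\bar d_{k-1}\|^2\le C\sum_{k\le K}\alpha_k\|d_k\|^2 .$$
Sum (A.5) from a sufficiently large index. The factor $k^{-2\rho}$ lets us absorb the $\bar d$-terms, and the differences $f_{k+1}-f_k$ are summable. We obtain $\sum\alpha_k\|d_k\|^2<\infty$ almost surely.

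Take $T=1$. Lemma A.1(ii) now gives $\max_{j\in I_k}\|z_j-z_k\|\to0$. Also, $\theta_k-z_k\to0$ because $b<a$. Consequently,
$$\|d_k\|^2=\sum_{j\in I_k}\alpha_j\|d_j\|^2+o(1)\to0.\qquad∎$$

### A.3 Proof of Theorem 3.3

**A family of losses.** Let $p_j=1+1/j$. Choose a smooth function $\Phi_0$ that is negative on $(-\infty,0)$, nonnegative on $[0,\infty)$, and constant near $\pm\infty$, and whose zeros are exactly $0,1,p_1,p_2,\dots$.

Choose smooth $\phi_j\ge0$, compactly supported in $(p_{j+1},3)$, with $\phi_j(p_j)>0$. Define
$$\Phi=\Phi_0+\sum_js_j\phi_j,\qquad f(\theta)=\int_0^\theta\Phi,\qquad 0\le s_j\le s_j^* .$$
The numbers $s_j^*>0$ are so small that the series converges uniformly with all its derivatives. Every such $f$ has the regularity and shape required by the theorem, and is strictly increasing on $[0,\infty)$. Start Adam at $\theta_1=p_1$.

Put $\rho_{k+1}=(\alpha_kP_k/\gamma_k)^{1/2}m_k$ and $h_k=(\alpha_k\gamma_kP_k)^{1/2}$. By Lemma A.2 with $\nu=1$, the energy $E_k=f(\theta_k)+\rho_k^2/2$ is nonincreasing for $k\ge k_0$, and $\sum\gamma_k\rho_{k+1}^2<\infty$. Here $k_0$ is uniform over the family. In particular, $(\theta_k,\rho_k)$ is uniformly bounded. The iteration reads
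$$\rho_{k+1}=(1+O(\gamma_k))\rho_k+h_k\Phi(\theta_k),\qquad\theta_{k+1}=\theta_k-h_k\rho_{k+1}.\tag{A.6}$$
Since $a<b<1$, we have $h_k\to0$, $\sum h_k=\infty$, and $\gamma_k=o(h_k)$.

Suppose, for contradiction, that $\Phi(\theta_k)\to0$ for every member of the family. The increments of $\theta_k$ tend to zero, so its accumulation set is connected. The zero set of $\Phi$ is totally disconnected, so $\theta_k$ converges to a zero $\theta_\infty$. Then $\rho_k^2$ converges. Its limit is zero because $\sum\gamma_k=\infty$. Hence $E_k\downarrow f(\theta_\infty)$.

**Moving to the next ledge.** Suppose that $s_1,\dots,s_{j-1}>0$ have been fixed so that $\theta_\infty=p_j$ when all later parameters vanish. This is true for $j=1$. Set $s_j=s$, keeping the later parameters zero.

We claim that there are arbitrarily small $s>0$ for which $\theta_\infty=p_{j+1}$ and $\theta_k\in(1/4,3/4)$ for some $k\ge j$.

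For $s>0$, the function $\Phi$ has no zero above $p_{j+1}$, so $\theta_\infty\le p_{j+1}$. Choose $r\in(p_{j+1},p_j)$ to the left of the supports of $\phi_1,\dots,\phi_j$. The value $e=f(r)$ does not depend on $s$. Let $k(s)$ be the first index $k\ge k_0$ with $E_k\le e$. It is finite for $s>0$. For $s=0$, we have $E_k\ge f(p_j)>e$ for all $k\ge k_0$. By continuity, $k(s)\to\infty$ as $s\downarrow0$, and hence $E_{k(s)}\to e$.

After time $k(s)$, the iterates stay in $(-\infty,r]$, where $\Phi=\Phi_0$. Thus (A.6) is an Euler scheme, with local errors $o(h_k)$, for
$$\dot\theta=-\rho,\qquad\dot\rho=\Phi_0(\theta).$$
The energy level $e$ of this system contains no equilibrium. It is a periodic orbit on which $\theta$ sweeps an interval containing $[0,r]$. By Gronwall's inequality, the iterates follow it for arbitrarily many periods as $s\downarrow0$. They therefore visit $(1/4,3/4)$ after time $k(s)$. Moreover, the number $N(s)$ of sign changes of $(\theta_k-p_{j+1})_k$ tends to infinity as $s\downarrow0$.

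On the other hand, $N$ is finite and locally constant at every $s$ with $\theta_\infty<p_{j+1}$. To see this, choose $K\ge k_0$ with $E_K<f(p_{j+1})$. This inequality persists for nearby $s$ and excludes crossings after time $K$. If $\theta_i=p_{j+1}$ for some $i<K$, then $m_i=(1-\gamma_i)m_{i-1}$. This number is nonzero, since otherwise the iterates would stay at $p_{j+1}$. So $\theta_{i-1}$ and $\theta_{i+1}$ lie strictly on opposite sides of $p_{j+1}$, and small perturbations preserve the count.

If $\theta_\infty<p_{j+1}$ held throughout some interval $0<s<s'$, then $N$ would be constant and finite there. This is impossible, and the claim follows.

**Conclusion.** Choose $s_1,s_2,\dots$ successively by the claim, together with times $k_j\ge j$ at which $\theta_{k_j}\in(1/4,3/4)$. After each choice, decrease the bounds $s_i^*$ for $i>j$ so that this inclusion survives all later choices. This is possible because $\theta_{k_j}$ depends continuously on $\Phi$ in the uniform norm.

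For the final loss, the iterates visit $(1/4,3/4)$ infinitely often. There $\Phi$ is bounded away from zero, a contradiction. ∎

### A.4 Proof of Theorem 3.4

Generate $(x_k,w_k)$ using the inputs (A.2) with $\zeta_k=-1$ and a fixed small $\eta$. Constants may now depend on $\eta$. By Lemma A.4, $t_{k+1}-t_k\asymp\alpha_k$. Hence $s_k=s(x_k)\asymp(1+\tau_k)^{1/2}\to\infty$.

Let $r_k=c_0\alpha_k/s_k$, with $c_0$ small. The ball of radius $3r_k$ about $x_k$ lies in $\mathcal T$. On it, $s^2/(2\eta)$ differs from $t_k$ by at most $Cc_0\alpha_k$, so it contains no other iterate. The closed balls of radii $r_k$ are therefore disjoint. Define
$$f(x,w)=\eta\kappa B(x,w)+\eta\sum_k\Big(u(x_k)-\frac{\nabla s(x_k)}{s_k}\Big)^{\!\top}(x-x_k)\;\omega\Big(\frac{3\|x-x_k\|}{r_k}\Big).$$

The $k$-th summand and its gradient are $O(1/s_k)$, and its Hessian is $O(1/\alpha_k)$. By Lemma A.5, $f$ is $C^1$. If $\nu>0$, the failure of (C2) gives $a<1$ and
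$$s_k^{\nu-1}\alpha_k^{-\nu}\asymp k^{\{a(1+\nu)-(1-\nu)\}/2}\le1 .$$
So the gradient of the sum is $\nu$-Hölder.

At $(x_k,w_k)$, the gradient of $f$ equals the input (A.2). Hence this bounded sequence is the run of Adam on $f$. Lemma A.4(d) shows that $\partial_wf(x_k,w_k)\not\to0$.

Finally, multiply $f$ by a smooth compactly supported function equal to one on a ball containing the run. This gives a problem in $\mathcal P_\nu$. ∎

### A.5 Proof of Theorem 3.5

The hypotheses imply $\nu>0$, $a<1$, and $b\le\min\{a,1-a\}\le1/2$. Put
$$l=\min\Big\{a-b,\ \frac{(1-a)(1-\nu)}{2\nu}\Big\},\qquad\phi_k=k^{-(a+q-l)/2}.$$
Condition (C2) and the failure of (C3) give
$$0\le l<a,\qquad a+q-l\le1-a,\qquad\phi_k\ge k^{-(1-a)/2}.\tag{A.7}$$

Fix $N\ge2/a$ and a large $Y_0$, both depending only on the schedule. We then choose, in this order, a large $A$, a small $\eta_1$, a large $K_0$, and a small $\eta$. Except in Step 2, the constants $c,C$ and the relation $\asymp$ are independent of these four parameters. The constant $C_A$ may depend on $A$.

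**Step 1: the problem.** Let $T_0=450/\eta$, and set
$$\ell(t)=A^3t^{-l/(1-a)},\qquad R(t)^2=A\,\ell(t)\,(A^3t)^{-(a+q)/(1-a)} .$$
By (A.7),
$$\ell(t)/R(t)\le C_A\sqrt t\qquad(t\ge1).\tag{A.8}$$
Define $\sigma_0=T_0$, $\ell_i=\ell(\sigma_i)$, $R_i=R(\sigma_i)$, and $\sigma_{i+1}=\sigma_i+\ell_i$. We call $[\sigma_i,\sigma_{i+1}]$ cell $i$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth and $2\pi$-periodic, with $\chi=0$ on $[-1,1]$ and $\chi=1$ on $[\pi-1,\pi+1]$. Put $W(t,y)=T_0-t$ for $t\le T_0$. On cell $i$, put
$$W(t,y)=\ell_i\Big\{-\vartheta+\chi\Big(\frac y{R_i}\Big)\psi(5\vartheta-1)+\Big(1-\chi\Big(\frac y{R_i}\Big)\Big)\psi(5\vartheta-3)\Big\},\qquad\vartheta=\frac{t-\sigma_i}{\ell_i}.$$
This function is smooth, since it equals $\sigma_i-t$ near $t=\sigma_i$. Its $t$-derivative is $-1$ except on the two *gates* $\vartheta\in[1/5,2/5]$ and $\vartheta\in[3/5,4/5]$.

With $t=s(x)^2/(2\eta)$, define
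$$U(x,y)=\eta\,\psi(s-11)\,\omega\Big(\frac{s\|u\|}\delta\Big)\Big(\frac{\|u\|^2}2+\frac{W(t,y)}{2t}\Big)\qquad(x\in\mathcal T),$$
and let $U=0$ for $x\notin\mathcal T$. Let $V'(y)=\operatorname{sign}(y)\min\{|y/Y_0|^N,2\}$, and set
$$f(x,w,y)=\eta\kappa B(x,w)+U(x,y)+V(y).$$
Use the sample losses $f\pm y$, and start at $(\Gamma(20),0,0)$. The noise $\xi_k$ acts only on $y$ and is the mean of $n_k$ independent signs.

On $\mathcal T_0$, the $(x,w)$-gradient has the form (A.2) with $\zeta=\partial_tW-W/t$.

- For $15\le s\le30$, we have $\zeta=-T_0/t\in[-4,-1]$.
- For $s\ge30$, we have $|W/t|\le A^3\eta\le0.1$ and $-1\le\partial_tW\le5\|\psi'\|_\infty$.

Thus Lemma A.4 applies on every sample path, and a step is open whenever $\partial_tW=-1$. By (A.8),
$$|\partial_yU|\le C_A\eta\,t^{-1/2}\le1.\tag{A.9}$$
Hence $|g_k^y|\le4$, and Lemma A.1(vi) gives $|y_k|\le2Y_0+C$. All runs lie in one bounded set.

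**Step 2: regularity.** With the parameters fixed, we have $t\asymp s^2$, $\ell(t)\le C$, and $\ell(t)/R(t)\le Cs$. Differentiating and using (T1) gives
$$|U|\le Cs^{-2},\qquad\|\nabla U\|\le Cs^{-1},\qquad\|\nabla^2U\|\le C/\ell(t)\le Cs^{(1-\nu)/\nu},$$
where the derivatives are taken in $(x,y)$. Apply Lemma A.5 to the pieces of $U$ under a smooth dyadic partition of unity in $s$. It shows that $\nabla U$ is $\nu$-Hölder. After a cutoff outside the set containing all runs, the problem belongs to $\mathcal P_\nu$.

**Step 3: the iterates cannot slide back.** Call $\sigma_i$ and $\sigma_i+\ell_i/2$ the *checkpoints* of cell $i$. Every step taken within distance $\ell_i/10$ of one of them is open.

Suppose that cell $i$ has been reached by time $k$. Since $t_1<\sigma_i/2$, Lemma A.4(a) gives $\sigma_i\le Ck^{1-a}$. Using $l\le a-b$, we get
$$\alpha_k+k^{b-a}\le C\ell_i/A^3 .$$
A step that drops below a checkpoint therefore loses at most $C\ell_i/A^3$. By Lemma A.4(b), the ensuing run of open steps loses at most a further $C\ell_i/A^3$. For large $A$, it follows that $t_k$ never falls more than $\ell_i/20$ below a checkpoint of cell $i$ that it has reached.

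In particular, $\sup_{k\le k'}(t_k-t_{k'})\le A^3$. By Lemma A.4(d), it remains to prove that $t_k\to\infty$ with probability at least $1/2$.

**Step 4: the drift of $y$ is small.** Let $p_k$ and $\tilde y_k$ be the $y$-components of $P_k$ and $z_k$. Write $e_k$ for the $y$-component of the error in Lemma A.1(ii). Put
$$d_k=V'(y_k)+\partial_yU(x_k,y_k),\qquad S_k=\sum_{j<k}\alpha_jp_{j-1}\xi_j .$$
Then
$$\tilde y_{k+1}-\tilde y_k=-(S_{k+1}-S_k)-\alpha_k(p_{k-1}d_k+e_k),\qquad|e_k|\le Ck^{-1/2},\tag{A.10}$$
$$|y_k-\tilde y_k|\le Ck^{b-a}\big(|\bar\xi_{k-1}|+|\bar d_{k-1}|\big).\tag{A.11}$$

Let $\Omega_0$ be the event that, for all $k\ge K_0$ and $k/2\le j\le k$,
$$|S_k-S_j|\le(\log k)\sqrt{k^{-a-q}(\tau_k-\tau_j)},\qquad|\bar\xi_{j-1}|\le k^{-b/3}.$$
Each $\xi_j$ is sub-Gaussian with variance proxy $1/n_j$, and $p_{j-1}\le1$ is predictable. The first inequality thus fails with probability at most $2e^{-c\log^2k}$. The second is trivial if $b=0$, and otherwise fails with probability at most $2e^{-ck^{b/3}}$. Hence $\mathbb P(\Omega_0)\ge3/4$ for large $K_0$.

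Put
$$F_k=\min\big\{2,\ \eta_1\phi_k+2\sqrt{K_0/k}\big\}.$$

*Claim. On $\Omega_0$, suppose that $|\partial_yU(x_j,y_j)|\le\sqrt\eta\,\phi_j$ for all $j\le k^*$. Then $|V'(y_k)|\le F_k$ and $|d_k|+|\bar d_k|\le CF_k$ for all $k\le k^*$.*

Since $\sqrt kF_k$ is nondecreasing, the second bound follows from the first and Lemma A.1(iii). We prove the first by induction. It is trivial if $F_k=2$, so assume $F_k<2$. Then $k>K_0$.

Put $Y=Y_0F_k^{1/N}\ge k^{-a/4}$. For $k/2\le j\le k$, (A.11) and the induction hypothesis give
$$|y_j-\tilde y_j|\le C(k^{-a/3}+F_k)\le CF_k^{1/N}\le Y/4,$$
where the last inequality fixes $Y_0$. It suffices to show that $|\tilde y_k|\le3Y/4$.

Suppose that $\tilde y_k>3Y/4$; the other sign is symmetric. Let $j\ge k/2$ be the least index such that $\tilde y_i\ge Y/2$ for all $j\le i\le k$. At these indices, $V'(y_i)\ge4^{-N}F_k$. For large $K_0$ and small $\eta$, this dominates $e_i$ and $\partial_yU$. With $\Delta=\tau_k-\tau_j$, (A.10) gives
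$$\tilde y_k-\tilde y_j\le-cF_k\Delta+(\log k)\sqrt{k^{-a-q}\Delta}\le-\frac c2F_k\Delta+\frac{C\log^2k}{\eta_1k^{a/2}}\le-\frac c2F_k\Delta+\frac Y8 .$$
If $j=\lceil k/2\rceil$, then $F_k\Delta\ge c\eta_1k^{(1-a)/2}$. For large $K_0$, this contradicts the boundedness of $\tilde y$. Otherwise, $\tilde y_j\le Y/2+C\alpha_k\le5Y/8$, which contradicts $\tilde y_k>3Y/4$. The claim follows.

**Step 5: many blocks are favorable.** For $T\in\{T_0,2T_0,4T_0,\dots\}$, consider the window
$$\mathcal W_T=\{k:A^3T\le\tau_k<2A^3T\}.$$
Write $K=(A^3T)^{1/(1-a)}$, $\ell=\ell(T)$, and $R=R(T)$. In the window, $k\asymp K$, and
$$R^2=A\ell K^{-a-q},\qquad K^{b-a}\le\ell/A^3,\qquad\alpha_k/\ell\le CK^{l-a},\qquad\ell\phi_K\le C_AR.\tag{A.12}$$
All these values of $K$ are large when $\eta$ is small.

Split the window into consecutive blocks with $\sum\alpha_j\in[A^2\ell,2A^2\ell]$, discarding an incomplete last block. There are $M\asymp AT/\ell$ blocks. The *first half* of a block starting at $k$ consists of the indices $j\ge k$ with $\tau_j-\tau_k\le A^2\ell/2$.

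*Quiet blocks.* Let $\Sigma=\sum_{j\in\mathcal W_T}\alpha_j\bar\xi_{j-1}^2$. By Lemma A.1(iii), $\mathbb E\Sigma\le CA^3TK^{-b-q}$.

Since $\bar\xi_j$ is a linear combination of independent signs, $\mathbb E\bar\xi_j^4\le3(\mathbb E\bar\xi_j^2)^2$. For $j\le j'$, independence gives
$$\operatorname{Cov}(\bar\xi_j^2,\bar\xi_{j'}^2)=\operatorname{Var}(\bar\xi_j^2)\prod_{j<i\le j'}(1-\gamma_i)^2 .$$
Hence $\operatorname{Var}\Sigma\le CK^{b-1}(A^3TK^{-b-q})^2$. By Chebyshev's inequality, $\Sigma\le CA^3TK^{-b-q}$ except with probability $CK^{b-1}$. When this bound holds, at least $3M/4$ blocks are *quiet*, meaning that
$$\sum_{j\in\text{block}}\alpha_j\bar\xi_{j-1}^2\le CA^2\ell K^{-b-q}.\tag{A.13}$$

*Lucky blocks.* Consider the highest checkpoint reached by the start $k$ of a block. If it is not in a cell with $\sigma_i\in[T/2,2T]$, or does not exist, declare the block lucky.

Otherwise, $\ell_i\asymp\ell$ and $R_i\asymp R$. Let $\Lambda=2\pi\mathbb Z$ if the checkpoint is $\sigma_i$, and $\Lambda=\pi+2\pi\mathbb Z$ if it is $\sigma_i+\ell_i/2$. On the next gate, $\partial_tW=-1$ whenever $\operatorname{dist}(y/R_i,\Lambda)\le1$.

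Let $j^*$ be the first index in the first half with $\operatorname{dist}(\tilde y_j/R_i,\Lambda)\le1/4$, if there is one. Let $J$ be the shortest interval starting at $j^*$ with $\sum_J\alpha_j\ge4\ell_i$. It lies in the block when $A$ is large. Call the block *lucky* if both of the following hold:

1. $|S_j-S_k|\ge8R_i$ for some $j$ in the first half;
2. if $j^*$ exists, then $|S_j-S_{j^*}|\le R_i/8$ for all $j\in J$.

Condition on the past at the start of the block. Stop $S_j-S_k$ when its modulus reaches $8R_i$ or the first half ends. The expected square of the largest increment is at most
$$\Big(\sum_{j\in\text{block}}\mathbb E|S_{j+1}-S_j|^4\Big)^{1/2}\le CR^2(\alpha_k/\ell)^{1/2}\le CR^2 .$$
So the stopped martingale has second moment at most $CR^2$. If condition 1 fails, its predictable quadratic variation is at least $cA^2\ell K^{-a-q}=cAR^2$. Hence condition 1 fails with probability at most $C/A$.

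By Doob's inequality, condition 2 fails with probability at most $C\ell K^{-a-q}/R^2=C/A$. For large $A$, each block is therefore lucky with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least $M/2$ blocks are lucky, except with probability $e^{-M/8}$.

Since $M\ge cT/A^2$, the sum of all exceptional probabilities over all windows is below $1/4$ for small $\eta$. Thus, with probability at least $1/2$, the event $\Omega_0$ occurs and every window has at least $M/4$ blocks that are both quiet and lucky. We work on this event from now on.

**Step 6: the iterates advance.** We prove the following statement by induction over $T=T_0,2T_0,\dots$:
$$(\mathrm H_T)\qquad\max_{j\le k}t_j\ge T\quad\text{for the first }k\text{ with }\tau_k\ge A^3T .$$
Statement $(\mathrm H_{T_0})$ follows from Lemma A.4(b), because all steps with $t_k\le T_0$ are open.

Suppose that the statements hold up to $T$ and that $(\mathrm H_{2T})$ fails. By Step 3 and $t_k\ge T_0/4$, we have $t_k\ge\max\{1,\tau_k/(4A^3)\}$ up to the end of $\mathcal W_T$. Then (A.7) and (A.9) give
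$$|\partial_yU(x_k,y_k)|\le C_A\eta\phi_k\le\sqrt\eta\,\phi_k$$
at those times. For small $\eta$, Step 4 yields
$$|d_j|+|\bar d_{j-1}|+|e_j|\le C\eta_1\phi_K\qquad(j\in\mathcal W_T).$$
By (A.12), we can choose $\eta_1$ so that the total drift in (A.10) over any block is at most $R_i/8$. We can also ensure that the $\bar d$-term in (A.11) is at most $R_i/4$.

Take a quiet and lucky block, and suppose that no new checkpoint is reached in it. Since $(\mathrm H_T)$ holds and $(\mathrm H_{2T})$ fails, its highest checkpoint is in a cell with $\sigma_i\in[T/2,2T]$.

By condition 1, $\tilde y_j/R_i$ moves by more than $2\pi$ in the first half. By $\Omega_0$ and (A.12), the martingale part of each of its increments is at most $CK^{(l-a)/2}\log K$. Each increment is therefore less than $1/4$, so $j^*$ exists. By condition 2,
$$\operatorname{dist}(\tilde y_j/R_i,\Lambda)\le1/2\qquad(j\in J).$$

By Step 3, only the next gate can obstruct the motion. A step $j\in J$ is thus open unless the $\bar\xi$-term in (A.11) exceeds $R_i/4$. By (A.12), that requires
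$$\bar\xi_{j-1}^2\ge cR^2K^{2a-2b}\ge cA^4K^{-b-q}.$$
By (A.13), these steps have total weight $\sum\alpha_j\le C\ell/A^2$. Lemma A.4(b) now shows that $t$ increases over $J$ by at least
$$2\ell_i-C\ell/A^2-C\ell/A^3>\ell_i .$$
This carries it past the next checkpoint, a contradiction.

Therefore at least $M/4\ge cAT/\ell$ new checkpoints are reached in the window. Only $CT/\ell$ checkpoints lie in $[T/2,2T]$. For large $A$, this contradicts the failure of $(\mathrm H_{2T})$.

All statements $(\mathrm H_T)$ hold, so $t_k\to\infty$ by Step 3. Lemma A.4(d) gives $\partial_wf(\theta_k)\not\to0$. ∎

## References

[1] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[2] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[3] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.

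[4] V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. NeurIPS, 2022.

[5] I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.

[6] A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.

[7] H. Iiduka. Theoretical analysis of Adam using hyperparameters close to one without Lipschitz smoothness. arXiv:2206.13290, 2022.

[8] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. NeurIPS, 2020.

[9] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601.

[10] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

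[11] K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. NeurIPS, 2024.

[12] Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

[13] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[15] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

[16] P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361, 2002.

[17] A. Cabot, H. Engler, and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. Amer. Math. Soc.* 361, 2009.

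[18] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Trans. Mach. Learn. Res.*, 2022.

[19] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
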